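\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\conn}{\leftrightarrow}
\newcommand{\nconn}{\nleftrightarrow}
\newcommand{\ow}{\overline{w}}
\newcommand{\uw}{\underline{w}}

\title{How far must defenders see? A network security game with strategic attacks and limited knowledge of the topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who aims at the most attractive target gives each defender a reason to divert him to somebody else, which is known to cause over-investments in security. This argument presumes that the defenders know the network. We study the information-sharing game of de Witte, Frasca, Overvest and Timmer, with quadratic costs of coefficient $\alpha>1$, when the attacker knows the network but each of the $n$ agents sees its uncertain links only up to distance $R$.

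Consider a periodic grid of dimension $d\ge2$ and percolation threshold $p_c$, whose links exist with probability $s\in(0,1)$ and transmit with probability $p\in(0,1)$. If $p<p_c$ or $sp>p_c$, and $R=O(\log n)$, we prove that the total security spending $\Sp$ of every Bayesian equilibrium, pure or mixed, satisfies
\[
1+\Sp=n^{o(1)}\min\{n,\,e^{R/\xi}\},
\]
where $\xi$ is the correlation length of the dissemination. For $p<p_c$ the same expression gives the price of anarchy, so that knowledge is harmful. For $sp>p_c$ and $R\le(1-\varepsilon)\xi\log n$ the agents under-invest, and the attacker steals asymptotically as much as from an undefended network. We also treat an arbitrary connected network of bounded degree with any fixed positive density of unknown random shortcuts. There, for every $p\in(0,1)$, spending is at most $n^{3/4+\varepsilon}$ as long as $R$ is below a small multiple of $\log n$.
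\end{abstract}

\section{Introduction}

People and organizations keep copies of each other's confidential documents, so a breach at one of them exposes many. How much an intruder can collect from a given target depends on the contacts of that target, on their contacts, and so on. An intruder who prepares his attack may map these relations with care. A defender usually knows her own surroundings and little else.

The economics of security offers two opposite predictions for such systems. Since protection benefits others, individuals may buy too little of it \cite{KH,AM}. Since protection also pushes a strategic attacker towards other victims, they may instead enter an arms race and buy too much \cite{AMO,BDG,LSV}. The first prediction calls for subsidies and the second for taxes, so it matters which one applies.

De Witte, Frasca, Overvest and Timmer \cite{WFOT} introduced a game that contains both effects. Documents spread by bond percolation, and the attacker weighs the protection of each agent against the number of documents that she is expected to hold. Their analysis of strategic attacks concerns commonly known networks, mostly vertex-transitive ones. They conclude by observing that the players need to know the topology, and they leave open the formulation of a game in which this knowledge is limited.

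In this paper we formulate such a game and determine how much knowledge an arms race requires. The network is random, the attacker observes it, and each agent observes it up to distance $R$ from herself. We keep the quadratic costs of \cite{WFOT}, with coefficient $\alpha>1$. Our results hold for all equilibria, without any symmetry assumption on the strategies.

The main result concerns a periodic grid of dimension at least two, in which each link exists with probability $s<1$ and transmits with probability $p<1$. Suppose that $p$ lies outside the interval $[p_c,p_c/s]$ and that $R/\log n\to\rho<\infty$. Then the total spending $\Sp$ satisfies
\[
1+\Sp=n^{\min\{1,\rho/\xi\}+o(1)},
\]
where $\xi$ is the correlation length of percolation with parameter $sp$. Thus spending reaches $n^{1-o(1)}$ exactly when the agents see as far as $(1-o(1))\xi\log n$. The same law holds in the subcritical and in the supercritical regime, but the socially optimal spending is bounded in the former and linear in the latter. We obtain over-investments when $p<p_c$ and $\rho>0$, and under-investments when $sp>p_c$ and $\rho<\xi$.

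A second result shows that the collapse of the arms race is not peculiar to grids. Take any commonly known connected network of bounded degree, and add random shortcuts with an arbitrarily small fixed density. If the agents see the shortcuts only up to a small multiple of $\log n$, then spending is at most $n^{3/4+\varepsilon}$, for every $p\in(0,1)$. On these networks the agents therefore under-invest whenever a typical document reaches, on average, a positive fraction of the population.

The paper is organized as follows. Section~\ref{sec:model} defines the game. Section~\ref{sec:spreading} collects the properties of the dissemination on grids. Section~\ref{sec:bench} studies individual incentives and two benchmarks, and Section~\ref{sec:main} states the main results. Section~\ref{sec:discussion} compares equilibria with the social optimum, and Section~\ref{sec:outro} lists what remains open. The longer proofs are in the Appendix.

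\section{Information dissemination and network game}\label{sec:model}

The agents form a set $V$ of cardinality $n$ and are linked by a random undirected network $\G$, whose law is common knowledge. We fix $p\in(0,1)$, $\alpha>1$ and $\omega\ge1$. The first three ingredients below are those of \cite{WFOT}, where $\alpha=1$ is also allowed.

\paragraph{Information dissemination model.}
A transmission network $\T$ is obtained by declaring each link of $\G$ \emph{open} with probability $p$, independently. We write $\PP_\G$ and $\E_\G$ for probability and expectation given $\G$, and $\conn$ for connection in $\T$. The document of agent $i$ reaches her cluster $\Cl(i)$ in an independent copy of $\T$. Let
\[
P_{ij}=\PP_\G(i\conn j),\qquad D_i=\sum_jP_{ij}=\E_\G|\Cl(i)|.
\]
Then $D_i\in[1,n]$ is the expected number of documents held by $i$.

\paragraph{Attack model.}
Agent $i$ invests $q_i\in[0,1]$, and an attack on her succeeds with probability $r_i=1-q_i$, her \emph{risk}. Her value as a target is $y_i=r_iD_i$. The attacker observes $\G$ and the investments, but not the dissemination. He chooses the probability vector $\mathbf a$ that maximizes $\sum_i(a_iy_i-\frac\omega2a_i^2)$. By \cite[Proposition~3]{WFOT},
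\begin{equation}\label{eq:attack}
a_i=\frac{(y_i-\tau)^+}{\omega},\qquad\text{where $\tau$ is defined by }\sum_j(y_j-\tau)^+=\omega .
\end{equation}
In particular,
\begin{equation}\label{eq:sandwich}
\max_jy_j-\omega\le\tau\le\sum_ja_jy_j\le\max_jy_j .
\end{equation}

\paragraph{Defense model.}
The document of $i$ is stolen with probability $F_i=\sum_ja_jr_jP_{ij}$. Her reward is $\Pi_i=1-F_i-c(q_i)$, where $c(q)=\frac\alpha2q^2$.

\paragraph{Knowledge model.}
Agent $i$ observes a part of $\G$, her \emph{view}, which generates a $\sigma$-field $\F_i$. We consider two families of networks.

A \emph{diluted grid} has $V=(\Z/L\Z)^d$, with $d\ge2$ and $n=L^d$. A pair of nearest neighbors is called a \emph{slot}. Each slot is a link of $\G$ with probability $s\in(0,1)$, independently. Let $\Lambda_i(k)$ and $\partial\Lambda_i(k)$ be the sets of agents at sup-norm distance at most $k$ and exactly $k$ from $i$. A slot is \emph{inside} a set if both its endpoints belong to the set. Agent $i$ sees which slots inside $\Lambda_i(R)$ are links.

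A \emph{small world} is built on a commonly known connected network $\mathcal H$ of maximum degree at most $\Delta$. Each pair that is not a link of $\mathcal H$ is added as a \emph{shortcut} with probability $\lambda/n$, independently, where $\lambda>0$. This is the construction of \cite{NW} with an arbitrary backbone, as in \cite{KRS}. Agent $i$ sees all links that have an endpoint within distance $R$ of her in $\G$.

\paragraph{Problem summary.}
Each agent has a private, independent, uniform random variable $U_i$, and we let $\I_i$ be generated by $\F_i$ and $U_i$. A strategy is an $\I_i$-measurable investment $q_i$. A profile is an \emph{equilibrium} if no agent can increase $\E\Pi_i$ by changing her strategy, given that the attacker replies by~\eqref{eq:attack}. There are finitely many views and the rewards are continuous, so an equilibrium exists by Glicksberg's theorem \cite{Gl}. The \emph{spending} and the \emph{leak} of a profile are
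\[
\Sp=\sum_i\E\,c(q_i),\qquad \Lk=\sum_i\E F_i=\E\sum_ja_jy_j .
\]
A \emph{social optimum} is a profile that minimizes the social cost $\Sp+\Lk$, and $\Sp^O$ denotes its spending. The optimum is subject to the same limits of knowledge as the equilibria. We speak of over-investments if $\Sp>\Sp^O$ and of under-investments if $\Sp<\Sp^O$.

All limits are for $n\to\infty$ with $p,\alpha,\omega,d,s,\Delta,\lambda$ fixed, and all asymptotic estimates are meant for large $n$. The letter $C$ denotes large constants that depend only on these parameters and may change from line to line.

\paragraph{More on the relation with the literature.}
Network games in which agents know only their degree were developed in \cite{GGJVY}, and applied to security in \cite{PH,La,LM}. These security models do not involve an attacker who ranks the individual agents after observing their investments, which is the source of the arms race. Among the models that do, Lou, Smith and Vorobeychik \cite{LSV} obtain a price of anarchy that grows linearly with the number of defenders, under complete knowledge. A growing radius of observation is studied in \cite{RTZ} for coordination games, where the uncertainty concerns a common state.

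The idea that noise in a ranking weakens competition comes from the theory of tournaments \cite{LR,MTV}, and the role of the tail of the noise is analyzed in \cite{RD}. In those works the noise is exogenous. Here it is produced by the unseen part of the network. Its size varies greatly between agents, and a link that is hidden from one agent is seen by others, who may react to it. We are not aware of earlier results that quantify the knowledge of the topology needed to sustain an arms race.

\section{Information dissemination on diluted grids}\label{sec:spreading}

Let $p_c$ be the threshold of bond percolation on $\Z^d$. We assume throughout that the grid is either \emph{subcritical}, meaning $p<p_c$, or \emph{supercritical}, meaning $sp>p_c$. We also assume that $R/\log n\to\rho\in[0,\infty)$.

After averaging over $\G$, the network $\T$ is bond percolation with parameter $sp$. We use the Harris inequality and the following facts about percolation on $\Z^d$ with parameter $\bar p\in(0,1)$.
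\begin{enumerate}
\item[(P1)] If $\bar p\ne p_c$, there is a \emph{correlation length} $\xi(\bar p)\in(0,\infty)$ such that
\[
\PP(0\conn\partial\Lambda_0(m),\ 0\nconn\infty)=e^{-m/\xi(\bar p)+o(m)}.
\]
See \cite[Theorems 5.4, 6.10, 8.18 and 8.21]{Gr}.
\item[(P2)] If $\bar p>p_c$, a half-space contains an infinite cluster almost surely. If moreover $d\ge3$, so does $\Z_+^2\times\{1,\dots,m\}^{d-2}$ for some $m$. See \cite{GM} and \cite[Theorem 7.2]{Gr}.
\item[(P3)] Let $\bar p>p_c$ and let $B_m$ be the ball of radius $m$ for the graph distance. For large $m$, with probability at least $1-e^{-\sqrt m}$, the ball $B_{m/10}$ is connected to $\partial B_m$ and at most one cluster in $B_{m/2}$ meets both $B_{m/5}$ and $\partial B_{m/2}$. See \cite[Proposition 1.3]{CMT}.
\end{enumerate}
We set $\xi=\xi(sp)$ and introduce the scales
\[
\ell_0=\lceil(\log n)^{1/d}\log\log n\rceil,\qquad \ell=\ell_0\lceil\log\log n\rceil,
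\]
\[
M=\lceil\log^3n\rceil,\qquad K=M^{d+1},\qquad \eta=K/n .
\]
Note that $\ell_0^d/\log n\to\infty$, $\ell/\ell_0\to\infty$ and $\ell^{d-1}=o(\log n)$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$, and $\nu$ denotes any such quantity. We write $X\preceq Y$ if $X\le n^{o(1)}Y+\nu$. These error terms are deterministic, and they are uniform in the agent, her view, the thresholds $u$ and $t$ used below, and the equilibrium.

We first replace $D_i$ by a local \emph{score} $w_i$ times a factor $Z$ common to all agents. Define
\[
\begin{array}{llll}
w_i=\E_\G|\{j: i\conn j\text{ inside }\Lambda_i(M)\}|, & Z=1, & \zeta=1 & \text{(subcritical)},\\[1mm]
w_i=\PP_\G(i\conn\partial\Lambda_i(M)), & Z=\sum_jw_j, & \zeta=n & \text{(supercritical)}.
\end{array}
\]
The score is an increasing function of the links inside $\Lambda_i(M)$. Its largest possible value $W$ satisfies $1/C\le W\le C$. The three propositions of this section are proved in Appendix~\ref{app:perc}.

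\begin{proposition}[Locality]\label{prop:local}
Outside an event of negligible probability, $\zeta/C\le Z\le\zeta$ and $|D_i/Z-w_i|\le\eta$ for all $i$.
\end{proposition}

Next we measure how uncertain an agent is about her score. For $v\in\partial\Lambda_i(R)$, let $S_{i,v}$ be the event that the cluster of $i$ inside $\Lambda_i(R)$ meets $\partial\Lambda_i(R)$ exactly in $\{v\}$. The \emph{uncertainty} of agent $i$ is
\[
\sigma_i=\max_v\PP_\G(S_{i,v})\in[0,1],
\]
and it is determined by her view. Whatever score she considers possible, a score that is higher by roughly $\sigma_i$ is not much less likely.

\begin{proposition}[Unseen links can raise the score]\label{prop:raise}
There is a constant $C_0$ such that, with $\gamma=e^{-C_0\ell_0}=n^{-o(1)}$, for every view and every real $u$,
\[
\PP(w_i\ge u+\gamma\sigma_i\mid\F_i)\ \ge\ \gamma\,\PP(w_i\ge u\mid\F_i)-\nu .
\]
\end{proposition}

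Let $\ow_i^k\ge w_i$ be the score obtained when all slots that are not inside $\Lambda_i(k)$ are turned into links. Thus $\ow_i^R$ is the highest score compatible with the view of $i$. Let $\pi(u)=\PP(w_i\ge u)$. The last proposition shows that the average uncertainty is $n^{-\rho/\xi+o(1)}$, even among the rare agents with a very high score.

\begin{proposition}[Uncertainty of the best connected agents]\label{prop:tail}
Uniformly in $u$,
\begin{enumerate}
\item[(a)] $\pi(u-\gamma)\preceq\pi(u)$;
\item[(b)] $n^{-\rho/\xi}\pi(u)\preceq\E[\sigma_i;\,w_i\ge u]$;
\item[(c)] if $\rho>0$, then $\PP(\ow_i^R\ge u)\preceq\pi(u)$ and $\E[\ow_i^R-w_i;\,\ow_i^R\ge u]\preceq n^{-\rho/\xi}\pi(u)$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(d)] $\pi(W-\varepsilon)\ge\exp(-C\log^d(1/\varepsilon))$ for $1/n\le\varepsilon\le1/2$.
\end{enumerate}
\end{proposition}

\section{Incentives and benchmarks}\label{sec:bench}

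The results of this section do not depend on the law of the network.

\subsection{Individual incentives}

\begin{proposition}[How losses depend on investments]\label{prop:dev}
Fix the network and the investments of all agents except $i$. If the risk of $i$ rises from $r$ to $r'$, then $\tau$ does not decrease and her attack probability changes from $a$ to some $a'\ge a$. Moreover,
\[
a'(r'-r)+(a'-a)\Big(r-\max_{j\ne i}P_{ij}\Big)\ \le\ F_i(r')-F_i(r)\ \le\ a'r' .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:attack}, $\tau$ is nondecreasing in $y_i$. Hence $a_j'\le a_j$ for $j\neq i$, and $\sum_{j\ne i}(a_j-a_j')=a'-a$. Both bounds follow from
\[
F_i(r')-F_i(r)=a'r'-ar-\sum_{j\ne i}(a_j-a_j')r_jP_{ij}.\qedhere
\]
\end{proof}

Let $r_0=1-\sqrt{2\alpha-1}/\alpha$. Since $\alpha>1$, we have $0<r_0<1-1/\alpha$.

\begin{proposition}[Only threatened agents invest]\label{prop:threat}
In every equilibrium, $r_i\ge r_0$ almost surely. Moreover, for every $\I_i$-measurable $\delta\in[0,1]$,
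\begin{equation}\label{eq:threat}
\E[\delta\,c(q_i)]\le\E\big[\min\{1,((r_i+\delta q_i)D_i-\tau)^+\};\ \delta>0\big].
\end{equation}
\end{proposition}
\begin{proof}
If $r_i<r_0$, then $c(q_i)>1-\frac1{2\alpha}$. Investing $1/\alpha$ instead saves more than $1-1/\alpha$, and raises $F_i$ by at most $1-1/\alpha$ by Proposition~\ref{prop:dev}. So such a risk is strictly dominated.

Replacing $q_i$ by $(1-\delta)q_i$ saves at least $\delta c(q_i)$. It changes nothing if $\delta=0$, and otherwise raises $F_i$ by at most the new attack probability. Since $\tau$ does not decrease and $\omega\ge1$, that probability is at most the minimum in~\eqref{eq:threat}.
\end{proof}

\begin{remark}[Mixed strategies]
Theorem~4 of \cite{WFOT} gives the pure profile
\[
q_i=\frac{(n-D)D+\omega}{(n-D)D+\alpha n\omega}
\]
as the equilibrium on a known vertex-transitive network with $D_i=D$. This value tends to $1$ when $(n-D)D/n\to\infty$. For $\alpha>1$ it is then strictly dominated, by the proof above, so that theorem needs a restriction on the parameters. The reason is that the rewards are only piecewise concave. We therefore allow mixed strategies, which are also needed in the weakest-target games of \cite{JGCC}.
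\end{remark}

\subsection{Complete knowledge and social optimum}

When the network is known and has bounded degree, the best connected agents always invest a fixed amount, however large the population is.

\begin{proposition}[Arms race under complete knowledge]\label{prop:complete}
Suppose that all agents know the network and that its degrees are at most $\Delta$. Let $\kappa=(1-p)^\Delta$ and $q_0=\kappa/(4\alpha\omega)$. In every equilibrium, almost surely, $y_j\le(1-q_0)\max_iD_i$ for all $j$. In particular, on a vertex-transitive network every agent invests at least $q_0$.
\end{proposition}
\begin{proof}
Let $y^*$ be the largest point in the supports of the variables $y_j$, and let it correspond to the investment $q^*$ of agent $i$. By continuity, $q^*$ is a best response. It suffices to show that $q^*\ge q_0$, so suppose that $q^*<q_0$.

When $i$ plays $q^*$, we have $a_i\ge1/n$ almost surely. Let her invest $q^*+\varepsilon$ instead, with $0<\varepsilon<\min\{n^{-2},q_0-q^*\}$. Then $a_i$ stays positive. We apply the lower bound of Proposition~\ref{prop:dev}, in which $r-\max_{j\ne i}P_{ij}\ge\kappa/2$ because $P_{ij}\le1-\kappa$. If initially $a_i=1$, then $F_i$ drops by at least $\varepsilon$. Otherwise another agent has a positive attack probability. Then \eqref{eq:attack} shows that $a_i$ drops by at least $\varepsilon D_i/(2\omega)$, so $F_i$ drops by at least $\varepsilon\kappa/(4\omega)$. In both cases the gain is at least $\alpha q_0\varepsilon$. The extra cost is at most $\alpha(q^*+\varepsilon)\varepsilon$, which is smaller, a contradiction.
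\end{proof}

Let $\bar D=\frac1n\sum_i\E D_i$ be the mean number of agents reached by a document.

\begin{proposition}[Social optimum]\label{prop:opt}
Whatever the views are, the optimal social cost lies between $1/2$ and $\E\max_iD_i$. If $\bar D/n$ is bounded away from zero, then $\Sp^O=\Theta(n)$.
\end{proposition}
\begin{proof}
Investing nothing costs at most $\E\max_iD_i$. Since $\mathbf a$ is ordered like $\mathbf y$, we have $\sum_ja_jy_j\ge\frac1n\sum_jy_j\ge1-\frac1n\sum_jq_j$. Hence every profile costs at least $1-\frac1{2\alpha n}$.

Now multiply all the risks of an optimal profile by $1-\varepsilon$, where $\varepsilon=n^{-1/2}$. By \eqref{eq:sandwich}, the leak drops by at least $\varepsilon\,\E\max_jy_j-\omega$. The spending rises by at most $\alpha\varepsilon\sum_i\E q_i+\alpha/2$. Since $\E\max_jy_j\ge\bar D-\sum_i\E q_i$, optimality gives
\[
(\alpha+1)\sum_i\E q_i\ge\bar D-(\omega+\alpha/2)\sqrt n .
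\]
Finally, $\frac\alpha{2n}(\sum_i\E q_i)^2\le\Sp^O\le\alpha n/2$.
\end{proof}

\section{Security under limited knowledge}\label{sec:main}

\subsection{Investments on diluted grids}

Our main result determines the spending of all equilibria. Its proof is in Appendix~\ref{app:grid}.

\begin{theorem}[Spending as a function of knowledge]\label{thm:grid}
Consider a diluted grid with $d\ge2$, $s,p\in(0,1)$, $\alpha>1$ and $\omega\ge1$. Assume that $p<p_c$ or $sp>p_c$, and that $R/\log n\to\rho\in[0,\infty)$. Then, uniformly over all equilibria,
\[
\frac{\log(1+\Sp)}{\log n}\longrightarrow\min\Big\{1,\frac{\rho}{\xi(sp)}\Big\}.
\]
\end{theorem}

By passing to subsequences, we get $1+\Sp=n^{o(1)}\min\{n,e^{R/\xi}\}$ whenever $R=O(\log n)$. In view of (P1), the critical radius $\xi\log n$ is the scale at which the expected number of agents whose document travels that far, without joining the giant cluster, falls to one.

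\begin{remark}[Why the correlation length appears]
The central estimate in the proof is
\[
\sum_i\E[\sigma_i\,c(q_i)]\le n^{o(1)}.
\]
Informally, an agent pays for security only if her value is close to the level $\tau$ at which the attacker becomes interested. An agent with uncertainty $\sigma_i$ cannot stay close to this level without sometimes exceeding it, and she thereby attracts a share of order $\sigma_i$ of the attack. There is only one attack, so the uncertainties of all the investors add up to about one. The average uncertainty is about $e^{-R/\xi}$, which leaves room for about $e^{R/\xi}$ investors. They are the best connected agents, and they draw the attack away from everybody else.
\end{remark}

\subsection{Investments on small worlds}

On a general network, $D_i$ need not factor as in Proposition~\ref{prop:local}. A different argument, given in Appendix~\ref{app:small}, still yields an upper bound. It needs no assumption on the position of $p$ relative to a percolation threshold.

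\begin{theorem}[Collapse of the arms race on small worlds]\label{thm:small}
Fix $\Delta$, $\lambda>0$, $p\in(0,1)$, $\alpha>1$, $\omega\ge1$ and $\varepsilon\in(0,1/4)$. There are $\rho_0>0$ and $n_0$ with the following property. For every connected backbone $\mathcal H$ with $n\ge n_0$ agents and degrees at most $\Delta$, and for every $R\le\rho_0\log n$, every equilibrium on the small world satisfies
\[
\Sp\le n^{3/4+\varepsilon}.
\]
\end{theorem}

For example, on a known ring or any other known vertex-transitive network of bounded degree, spending is linear in $n$ by Proposition~\ref{prop:complete}. Any fixed density of shortcuts that are seen only locally makes the average spending vanish.

\section{Discussion}\label{sec:discussion}

We can now compare the equilibria with the social optimum.

\begin{theorem}[Over- and under-investments]\label{thm:compare}
The following statements hold uniformly over all equilibria.
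\begin{enumerate}
\item In the setting of Theorem~\ref{thm:grid}, let $p<p_c$. Then $\Sp^O=O(1)$, and the ratio of the equilibrium social cost to the optimal one is $n^{\min\{1,\rho/\xi\}+o(1)}$. If $\rho>0$, the agents over-invest.
\item In the setting of Theorem~\ref{thm:grid}, let $sp>p_c$ and $\rho<\xi$. Then $\Sp/\Sp^O\le n^{\rho/\xi-1+o(1)}$, so the agents under-invest. Moreover, $\Lk=(1-o(1))\,\E\max_iD_i$.
\item On a subcritical or supercritical diluted grid that all agents observe completely, $\Sp=\Theta(n)$.
\item In the setting of Theorem~\ref{thm:small}, let $\bar D/n$ be bounded away from zero, as happens for every backbone if $\lambda p>1$. Then $\Sp/\Sp^O=O(n^{\varepsilon-1/4})$, so the agents under-invest.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case $D_i\le C$ by (P1), so $\Lk\le C$. The claims follow from Theorem~\ref{thm:grid} and Proposition~\ref{prop:opt}.

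In the second case, Proposition~\ref{prop:local} gives $\bar D\ge n/C$, and the same two results bound $\Sp/\Sp^O$. For the leak, fix a small $\varepsilon>0$. We have $\sum_i\PP(q_i>\varepsilon)=o(n)$, while $\pi(W-\varepsilon)$ is bounded away from zero by Proposition~\ref{prop:tail}(d). Hence $\sum_i\PP(r_iw_i\ge W-2\varepsilon)$ is of order $n$. Lemma~\ref{lem:floor} in the Appendix, with $t=W-3\varepsilon$, and \eqref{eq:sandwich} give $\Lk\ge(W-3\varepsilon-\eta)\E Z-\nu$. On the other hand, $\Lk\le\E\max_iD_i\le(W+\eta)\E Z+\nu$. Since $\varepsilon$ is arbitrary, the claim follows.

In the third case, apply Proposition~\ref{prop:complete} to each realization of $\G$, with $\Delta=2d$. On the event of Proposition~\ref{prop:local}, every agent with $w_i\ge(1-q_0/3)W$ invests at least $q_0/2$. The expected number of these agents is of order $n$ by Proposition~\ref{prop:tail}(d).

The last claim follows from Theorem~\ref{thm:small} and Proposition~\ref{prop:opt}. If $\lambda p>1$, then $\T$ stochastically dominates a supercritical Erd\H{o}s--R\'enyi graph, so $\bar D$ is of order $n$.
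\end{proof}

Knowledge of the topology thus matters in different ways in the two regimes. When documents remain local, it only helps the agents to divert the attack. The price of anarchy then grows exponentially with $R$, up to a factor $n^{o(1)}$, until it is almost linear in $n$. When documents spread widely and $\rho<\xi$, the strategic attacker gives most agents no significant reason to invest. He obtains, to first order, all that he would obtain from the best target of an undefended network. The third item shows that on grids this outcome is caused by the lack of knowledge, since the same random networks sustain linear spending when they are observed.

These results qualify the recommendation to tax security when attacks are strategic \cite{BDG}. In the situations of the second and fourth items the attacker is strategic and fully informed about the network, yet total spending falls short of the optimum by a power of $n$.

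\section{Conclusion}\label{sec:outro}

We have studied the security game of \cite{WFOT} with agents who see the network up to a given distance. On subcritical and supercritical diluted grids, the exponent of the equilibrium spending is determined by the ratio of this distance to $\xi\log n$. On small worlds with a connected backbone of bounded degree, linear spending requires a distance of order at least $\log n$.

Some questions remain open. Theorem~\ref{thm:grid} does not cover the interval $p_c\le p\le p_c/s$, which shrinks to a point as $s\to1$, nor the boundary value $\alpha=1$. It also leaves a factor $n^{o(1)}$ undetermined. For this reason it does not decide between over- and under-investments on subcritical grids with $\rho=0$, or on supercritical grids with $\rho\ge\xi$. On small worlds we have only an upper bound, and we do not claim that the exponent $3/4$ is optimal.

\appendix

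\section{Proofs on information dissemination}\label{app:perc}

\subsection{Proof of Proposition~\ref{prop:local}}

We begin with a concentration bound, obtained by the coloring argument of \cite{Ja}.

\begin{lemma}\label{lem:conc}
For each $j\in V$, let $X_j\in[0,1]$ depend only on $U_j$ and on the links inside $\Lambda_j(M)$. If $\mu=\sum_j\E X_j\ge K$, then $\PP(\sum_jX_j\le\mu/2)$ is negligible.
\end{lemma}
\begin{proof}
Color $V$ greedily with $\chi=(4M+1)^d$ colors, so that agents of the same color are at distance more than $2M$. Variables of the same color are independent, and $\E e^{-X_j}\le\exp(-(1-1/e)\E X_j)$. H\"older's inequality gives $\E\exp(-\sum_jX_j/\chi)\le\exp(-(1-1/e)\mu/\chi)$. By Markov's inequality, the probability in the statement is at most $e^{-\mu/(8\chi)}\le e^{-M/C}$.
\end{proof}

In the subcritical case, (P1) with parameter $p$ gives $0\le D_i-w_i\le ne^{-M/C}$ for every $\G$, which proves the proposition.

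In the supercritical case, let $A_i=\{i\conn\partial\Lambda_i(M)\}$. Let $\mathcal U$ be the event that the conclusion of (P3), with $m=M$, holds in $\T$ around every agent. Its complement has negligible probability. On $\mathcal U$, the crossings around two neighboring centers belong to the same cluster, by the uniqueness in (P3). So all these crossings belong to one cluster. For the same reason, this cluster contains every $i$ for which $A_i$ occurs. If $i$ and $j$ are at distance more than $2M$, we thus have
\[
A_i\cap A_j\cap\mathcal U\subset\{i\conn j\}\subset A_i\cap A_j,
\]
and $A_i$ and $A_j$ are independent given $\G$. Hence $|P_{ij}-w_iw_j|\le\PP_\G(\mathcal U^c)$. By Markov's inequality, $\PP_\G(\mathcal U^c)\le1/n$ outside an event of negligible probability, and then $|D_i-w_iZ|\le(4M+1)^d+1$. Finally, $\E w_j\ge1/C$ because $sp>p_c$, so Lemma~\ref{lem:conc} gives $Z\ge n/C$ up to negligible probability. Dividing by $Z$ completes the proof. \qed

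\medskip
The other two propositions involve only the slots inside $\Lambda_i(M)$. We take $i=0$, drop this index, and extend $\G$ and $\T$ from $\Lambda(M)$ to $\Z^d$ by independent slots. A slot that is not open is \emph{closed}. We write $h(v)$ for the first coordinate of $v$, and $\mathbf e$ for the first unit vector.

\subsection{Proof of Proposition~\ref{prop:raise}}

We create a pivotal link by a local modification, in the spirit of \cite{AG}. Condition on the view throughout, and let $v$ attain the maximum that defines $\sigma$. By symmetry, assume $h(v)=R$. Set
\[
Q=v+[1,\ell_0]\times[0,\ell_0]^{d-1},\qquad v'=v+(\ell_0+1)\mathbf e .
\]
For each slot $f$ inside $Q$ and parallel to $\mathbf e$, there is a self-avoiding lattice path $\Gamma_f$ from $v$ to $v'$ through $f$, with at most $2d\ell_0$ slots and with all its interior vertices in $Q$. It moves along the first face of $Q$ to the line of $f$, follows this line, and returns along the opposite face.

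In the supercritical case, let $O$ be the event that $v'\conn\partial\Lambda(M)$ inside the half-space $\{h\ge h(v')\}$. By (P2), $\PP(O)\ge\theta$ for a constant $\theta>0$. In the subcritical case, let $O$ be the sure event and $\theta=1$. The event $J=\{\PP_\G(O)\ge\theta/2\}$ is increasing in $\G$ and has probability at least $\theta/2$. By the Harris inequality,
\[
\PP(\{w\ge u\}\cap J)\ge\tfrac\theta2\,\PP(w\ge u).
\]
Since $\ell_0^d/\log n\to\infty$, the probability that all the slots $f$ above are links is negligible. So for one of them, the event $A=\{w\ge u\}\cap J\cap\{f\notin\G\}$ satisfies
\[
\PP(A)\ge\big(\tfrac\theta2\,\PP(w\ge u)-\nu\big)/|Q| .
\]

Take $\G\in A$ and let $\G'=\G\cup\Gamma_f$. Consider three events for the transmission network of $\G'$: the event $S_v$; the event $O$; and the event that $\Gamma_f$ is open while every other slot that touches a vertex of $\Gamma_f$ other than $v'$, and is not inside $\Lambda(R)$, is closed. They involve disjoint sets of slots, so they occur together with probability at least $\sigma e^{-C\ell_0}$. When they do, $0$ is connected to $v'$, and in the supercritical case also to $\partial\Lambda(M)$. Closing $f$ destroys these connections, because the cluster of $0$ can leave $\Lambda(R)$ only along $\Gamma_f$. Since $\G\subset\G'\setminus\{f\}$, it follows that
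\[
w(\G')-w(\G)\ge w(\G')-w(\G'\setminus\{f\})\ge\sigma e^{-C\ell_0}.
\]
The networks $\G'$ so obtained have the same view as $\G$, and their total probability is at least $s^{2d\ell_0}\PP(A)$. This proves the proposition, with a constant $C_0$ that does not depend on $R$. \qed

\subsection{Proof of Proposition~\ref{prop:tail}}

Let $\uw^k$ be the score obtained by deleting all links that are not inside the half-space $\{h\le2k\}$. Then $\uw^k\le w\le\ow^k$. These bounds are close to each other even after conditioning on an arbitrarily rare increasing event.

\begin{lemma}\label{lem:escape}
Let $1\le k\le M$, and let $A$ be a nonempty increasing event determined by the links inside $\Lambda(k)$. Then $\E[\ow^k-\uw^k\mid A]\le Ce^{-k/C}$.
\end{lemma}
\begin{proof}
In the subcritical case, the two clusters involved coincide unless $0\conn\partial\Lambda(k)$. So for every $\G$ the difference is at most the expectation of $|\Cl(0)|\mathbf 1\{0\conn\partial\Lambda(k)\}$ for percolation with parameter $p$. This is exponentially small by (P1).

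In the supercritical case, the difference is at most $\PP_\G(B)$, where $B$ is the event that $0\conn\partial\Lambda(k)$ and that the cluster of $0$ inside $\{h\le2k\}$ is finite. Let $\mu$ be the law of $\T$ given $A$. Since $A$ is increasing, under $\mu$ each slot is open with probability at least $sp$, given the states of all other slots. Thus, given the states of any set of slots, the remaining ones dominate percolation with parameter $sp$. We show that this implies $\mu(B)\le Ce^{-k/C}$.

For $d\ge3$ we follow \cite{CCN}. Fix one of the $2d$ coordinate directions. Starting from $0$, take $\lfloor k/m\rfloor$ consecutive layers of thickness $m$ orthogonal to this direction, with $m$ as in (P2), and intersect them with $\{h\le2k\}$. Every vertex of a layer lies, within bounded distance of a corner, in a copy of $\Z_+^2\times\{1,\dots,m\}^{d-2}$ contained in that layer. So with parameter $sp$ it is connected to infinity inside its layer with probability at least $1/C$. Let $B_j$ be the event that $0$ is connected to layer $j$, but not to infinity, by the open slots inside $\{h\le2k\}$ that have an endpoint before layer $j$. Then $B_{j+1}\subset B_j$. Given these slots and $B_j$, choose a vertex of layer $j$ that has been reached. With conditional probability at least $1/C$ it is connected to infinity inside the layer, and then $B_{j+1}$ fails. Hence $\mu(B_{j+1})\le(1-1/C)\mu(B_j)$. On $B$, all the events $B_j$ occur for one of the $2d$ directions, and the bound follows.

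For $d=2$ we have $p_c=1/2$, so the closed dual edges are dominated by a subcritical percolation. On $B$, the outer boundary of the finite cluster is a dual circuit, which crosses the first axis at $(-j-\frac12,0)$ for some $j\ge0$. Its edges are closed, except possibly those on the line $h=2k+\frac12$. Following the circuit from the crossing, we find a closed dual path that reaches distance at least $\max\{j,k\}/2$. By (P1), $\mu(B)\le\sum_{j\ge0}Ce^{-\max\{j,k\}/C}$, which gives the claim.
\end{proof}

\paragraph{Parts (a) and (d).}
Part (a) is Proposition~\ref{prop:raise} with radius $0$, for which the view is trivial and $\sigma=1$. For (d), let $A$ be the event that all slots inside $\Lambda(k)$ are links, where $k=\lceil C\log(1/\varepsilon)\rceil$. On $A$ we have $\ow^k=W$. Lemma~\ref{lem:escape} and Markov's inequality give $\pi(W-\varepsilon)\ge\frac12\PP(A)\ge\frac12s^{d(2k+1)^d}$.

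For the other parts, apply Lemma~\ref{lem:escape} with $k=\ell$ and $A=\{\ow^\ell\ge u\}$. Since $e^{-\ell/C}/\gamma\to0$, we get $\PP(\uw^\ell\ge u-\gamma)\ge\frac12\PP(\ow^\ell\ge u)$ for all $u$. Together with (a), this yields
\begin{equation}\label{eq:tails}
\PP(\ow^\ell\ge u)\preceq\pi(u)\preceq\PP(\uw^\ell\ge u).
\end{equation}

\paragraph{Part (b).}
Let first $\rho=0$. If the slots of the segment from $0$ to $R\mathbf e$ are links, then $\sigma\ge e^{-CR}$. By the Harris inequality, $\E[\sigma;w\ge u]\ge e^{-CR}s^R\pi(u)$, which suffices.

Let now $\rho>0$, so that $\ell=o(R)$. Let $\mathcal A$ be the family of connected lattice subgraphs of $\Lambda(R)$ that have exactly one vertex in $\partial\Lambda(R)$, and whose part in $\{h\le2\ell\}$ is the segment from $0$ to $2\ell\mathbf e$. Let $B$ be the event that the cluster of $0$, as a subgraph, belongs to $\mathcal A$. We claim that
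\begin{equation}\label{eq:animal}
\PP(B)\ge e^{-R/\xi-o(R)}.
\end{equation}

Let $\beta_k$ be the probability that $\Cl(0)$ has sup-norm diameter $k<\infty$. By (P1), $\sum_{k\ge m}\beta_k\ge e^{-m/\xi+o(m)}$. If the diameter is $k$, then the cluster of some vertex of $\Lambda(k)$ is finite and reaches distance $k$ from that vertex. Hence $\beta_k\le e^{-k/\xi+o(k)}$. Fix $\varepsilon\in(0,1/2)$. By these two bounds, for large $R$ there is $k\in[(1-2\varepsilon)R,(1-\varepsilon)R]$ with $\beta_k\ge e^{-R/\xi}$.

By the symmetries of the lattice, with probability at least $\beta_k/(d(2k+1)^d)$ the cluster of $(2\ell+1)\mathbf e$ has diameter $k$ and its first coordinates range exactly over $[2\ell+1,2\ell+1+k]$. To each such cluster, attach the segment from $0$ to $(2\ell+1)\mathbf e$. Attach also a segment parallel to $\mathbf e$ from one of its vertices of largest first coordinate to the hyperplane $\{h=R\}$. This defines an injection into $\mathcal A$. It adds $R-k\le2\varepsilon R$ vertices, so it multiplies the probability of each cluster by at least $e^{-C\varepsilon R}$. Since $\varepsilon$ is arbitrary, \eqref{eq:animal} follows.

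Write $B=B'\cap B''$. Here $B'$ requires that, among the slots inside $\{h\le2\ell\}$ that touch the segment from $0$ to $2\ell\mathbf e$, exactly those of the segment be open. The event $B''$ involves only slots that are not inside this half-space. The event $A=\{\uw^\ell\ge u\}$ is increasing in $\G$. By the Harris inequality, given $A$, the slots of the segment are links with probability at least $s^{2\ell}$. Hence $\PP(A\cap B')\ge e^{-C\ell}\PP(A)$. Moreover, $A\cap B'$ is independent of $B''$. Since $B\subset\bigcup_vS_v$ and $A\subset\{w\ge u\}$, we obtain
\[
|\partial\Lambda(R)|\ \E[\sigma;w\ge u]\ \ge\ \PP(A\cap B)\ \ge\ e^{-C\ell}\,\PP(A)\,\PP(B).
\]
Now \eqref{eq:tails} and \eqref{eq:animal} give (b).

\paragraph{Part (c).}
Since $\rho>0$, we have $\ow^R\le\ow^\ell$, and the first claim follows from \eqref{eq:tails}. In both regimes, almost surely,
\[
\ow^R-w\le|\Lambda(M)|\ \PP_\G(0\conn\partial\Lambda(R),\ 0\nconn\infty).
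\]
The event on the right implies the following event $B$: for some $v\in\partial\Lambda(\ell)$, the cluster of $v$ formed by the open slots that are not inside $\Lambda(\ell)$ is finite and reaches $\partial\Lambda(R)$. Suppose that $B$ occurs, and that the $O(\ell^{d-1})$ slots inside $\Lambda(\ell)$ that touch $\partial\Lambda(\ell)$ are closed. Then this cluster is the whole cluster of $v$. By independence and (P1),
\[
e^{-C\ell^{d-1}}\PP(B)\le|\partial\Lambda(\ell)|\,e^{-(R-\ell)/\xi+o(R)}.
\]
So $\PP(B)\le n^{-\rho/\xi+o(1)}$. As $B$ is independent of $\ow^\ell$,
\[
\E[\ow^R-w;\ \ow^R\ge u]\le|\Lambda(M)|\,\PP(B)\,\PP(\ow^\ell\ge u)\preceq n^{-\rho/\xi}\pi(u).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

Fix an equilibrium. Let $x_i=r_iw_i$ and $\phi(u)=\min\{1,\zeta u^+\}$. Since $R\le M$, the variable $x_i$ depends only on $U_i$ and on the links inside $\Lambda_i(M)$. This gives a lower bound on $\tau$ that no single agent can affect.

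\begin{lemma}\label{lem:floor}
Let $t$ be a real number with $\sum_j\E\phi(x_j-t)\ge K$. Outside an event of negligible probability, the conclusions of Proposition~\ref{prop:local} hold and $\tau\ge Z(t-\eta)$, even after any one agent has changed her investment.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:local} and Lemma~\ref{lem:conc}, up to negligible probability we have, for every $i$,
\begin{align*}
\sum_{j\ne i}\big(y_j-Z(t-\eta)\big)^+&\ge Z\sum_{j\ne i}(x_j-t)^+\\
&\ge\frac1C\sum_{j\ne i}\phi(x_j-t)\ge\frac{K/2-1}{C}>\omega .
\end{align*}
The claim follows from \eqref{eq:attack}.
\end{proof}

We shall also use the following observation. If $w_i\ge t+2\gamma$, then either $q_iw_i\ge\gamma$ or $x_i\ge t+\gamma$. Hence, for every $t$,
\begin{equation}\label{eq:either}
\mathbf 1\{w_i\ge t+2\gamma\}\le C\gamma^{-2}c(q_i)+\gamma^{-1}\min\{1,(x_i-t)^+\}.
\end{equation}
The proof takes four steps. The first two give the upper bound and the last two give the lower bound.

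\paragraph{Step 1: uncertain agents spend little.}
The function $t\mapsto\sum_j\E\phi(x_j-t)$ is continuous and decreases from $n$ to $0$. Choose $t$ at which it equals $K$. By \eqref{eq:threat} and Lemma~\ref{lem:floor}, for every $\I_i$-measurable $\delta\in[0,1]$,
\begin{equation}\label{eq:threat2}
\E[\delta\,c(q_i)]\le\E[\phi(x_i+\delta q_iw_i+2\eta-t);\ \delta>0]+\nu .
\end{equation}
Take
\[
\delta=\frac{r_0\gamma\sigma_i}{2W}\,\mathbf 1\{r_0\gamma\sigma_i\ge4\eta\}.
\]
When $\delta>0$ we have $\delta q_iw_i+2\eta\le r_0\gamma\sigma_i\le r_i\gamma\sigma_i$. So the expectation on the right of \eqref{eq:threat2} is at most $\E\phi(r_i(w_i+\gamma\sigma_i)-t)$.

Given $\I_i$, the numbers $r_i$ and $\sigma_i$ are fixed, and $w_i$ has the same law as given $\F_i$. The function $w\mapsto\phi(r_iw-t)$ is an average of indicators $\mathbf 1\{w\ge u\}$. Therefore Proposition~\ref{prop:raise} gives
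\[
\E\phi(r_i(w_i+\gamma\sigma_i)-t)\le\gamma^{-1}\E\phi(x_i-t)+\nu .
\]
We sum over $i$, and use $\sigma_ic(q_i)\le C\eta/\gamma$ when $\delta=0$. The result is
\begin{equation}\label{eq:key}
\sum_i\E[\sigma_ic(q_i)]\le C\gamma^{-2}K+Cn\eta/\gamma+\nu\preceq1 .
\end{equation}

\paragraph{Step 2: the upper bound.}
Multiply \eqref{eq:either} by $\sigma_i\le1$, take expectations and sum over $i$. By \eqref{eq:key} and the choice of $t$,
\[
\sum_i\E[\sigma_i;\ w_i\ge t+2\gamma]\preceq1 .
\]
By Proposition~\ref{prop:tail}(b), this gives $n\pi(t+2\gamma)\preceq n^{\rho/\xi}$. On the other hand, \eqref{eq:threat2} with $\delta=1$ gives $\E c(q_i)\le\pi(t-2\eta)+\nu$. Since $2\eta\le\gamma$, three applications of Proposition~\ref{prop:tail}(a) yield
\[
\Sp\preceq n\pi(t+2\gamma)\preceq n^{\rho/\xi}.
\]
Together with $\Sp\le\alpha n/2$, this is the upper bound. It proves the theorem if $\rho=0$, so we now assume $\rho>0$.

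\paragraph{Step 3: many agents have a high score.}
Choose a new $t$, defined by
\[
\sum_j\E\min\{1,(x_j-t)^+\}=K .
\]
Then $t<W$, and Lemma~\ref{lem:floor} applies because $\zeta\ge1$. Let $t'=t-2\eta$ and $g=W-t'>0$. We claim that
\begin{equation}\label{eq:many}
n^{\min\{1,\rho/\xi\}}\preceq n\pi(t').
\end{equation}
If $g\ge K^{-2}$, then $\pi(t')\ge\exp(-C(\log\log n)^d)=n^{-o(1)}$ by Proposition~\ref{prop:tail}(d), and \eqref{eq:many} holds.

Suppose that $g<K^{-2}$. Agent $i$ knows the number $z_i=r_i\ow_i^R\ge x_i$. Consider the deviation in which she lowers her risk to $\tilde r_i=t'/\ow_i^R$ if $z_i>t'$, and keeps $\tilde r_i=r_i$ otherwise. In both cases $\tilde r_iw_i\le t'$. On the event of Lemma~\ref{lem:floor} we then have $\tilde r_iD_i\le Z(t-\eta)$, so her new attack probability $\tilde a_i$ is zero. Thus $\E\tilde a_i\le\nu$.

When $z_i>t'$, we have $\tilde r_i\ge t'/W=1-g/W$ and $r_i-\tilde r_i\le(z_i-t')/t'$. So the deviation costs at most
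\[
\alpha(1-\tilde r_i)(r_i-\tilde r_i)\le Cg\,(z_i-t')^+ .
\]
Let $\kappa=(1-p)^{2d}$. Then $P_{ij}\le1-\kappa$ for $j\ne i$, and $g/W\le\kappa/2$. By Proposition~\ref{prop:dev}, the deviation lowers $F_i$ by at least $\frac\kappa2(a_i-\tilde a_i)$. It is not profitable, and $\sum_ia_i=1$. Summing over the agents, we find
\begin{equation}\label{eq:escape}
1\le Cg\sum_i\E(z_i-t')^++\nu .
\end{equation}
Now observe that
\[
(z_i-t')^+\le(x_i-t)^++(\ow_i^R-w_i+2\eta)\,\mathbf 1\{\ow_i^R\ge t'\}.
\]
Since $(x_i-t)^+\le g\le1$, we have $\sum_i\E(x_i-t)^+=K$. These terms contribute at most $CgK=o(1)$ to \eqref{eq:escape}. Applying Proposition~\ref{prop:tail}(c) to the remaining terms gives
\[
1\preceq n\,(n^{-\rho/\xi}+\eta)\,\pi(t'),
\]
which is \eqref{eq:many}.

\paragraph{Step 4: the lower bound.}
Take expectations in \eqref{eq:either}, with the value of $t$ from Step~3, and sum over $i$. This gives $n\pi(t+2\gamma)\le C\gamma^{-2}\Sp+K/\gamma$. By \eqref{eq:many} and Proposition~\ref{prop:tail}(a),
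\[
n^{\min\{1,\rho/\xi\}}\preceq n\pi(t')\preceq n\pi(t+2\gamma)\preceq1+\Sp .
\]
None of the error terms depends on the equilibrium, so the theorem is proved. \qed

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

High spending requires many agents whose value is close to $\tau$. In that case, adding one random shortcut would often raise the largest values. But one shortcut hardly changes the law of the network. We make this precise in four steps. Set
\[
b=n^{\varepsilon/6},\qquad\delta=b^{-2},\qquad k=\lceil2\omega/(r_0\delta)\rceil\le Cb^2 .
\]
Distances are measured in $\G$.

\paragraph{Step 1: the network is locally sparse.}
Choose $\beta\in(0,\varepsilon/12]$ such that $\min\{p,1-p\}^{\beta\log n}\ge1/b$. Call $\G$ \emph{good} if, along every self-avoiding path with at most $2R+5$ vertices, the degrees add up to at most $\beta\log n$. We claim that $\G$ is good with probability at least $1-1/n$, if $\rho_0$ is small enough.

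Let $m\le2R+5\le3\rho_0\log n$. The expected number of self-avoiding paths with $m$ vertices is at most $n(\Delta+\lambda)^{m-1}$. For small $\rho_0$, the sum of these bounds over $m$ is at most $n^2$. Given that a path is present, the number of other shortcuts that touch it is dominated by a binomial variable of mean $\lambda m$. It exceeds $x=\frac\beta4\log n$ with probability at most $(e\lambda m/x)^x\le n^{-3}$, for small $\rho_0$. Otherwise the degrees add up to at most $(\Delta+2)m+2x\le\beta\log n$. This proves the claim.

In a good network, a simple random walk follows any given geodesic of length at most $2R+4$ from its starting point with probability at least $n^{-\beta}$. So every sphere of such a radius has at most $n^\beta$ vertices. Every ball of radius $2R+4$ therefore has at most $(2R+5)n^\beta\le b$ vertices.

\paragraph{Step 2: a stable function of the network.}
Fix an equilibrium, and regard all quantities as functions of $\G$ and $(U_i)$. Every network that contains $\mathcal H$ has positive probability. So by Proposition~\ref{prop:threat}, for almost all $(U_i)$ and all such networks, $r_i\ge r_0$ and $y_i\in[r_0,n]$. By \eqref{eq:attack}, $\tau\ge r_0-\omega/n\ge r_0/2$.

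Call $i$ a \emph{contender} if $y_i\ge(1-\delta)\tau$, and let $N$ be the number of contenders. We have $(r_i+r_0\delta q_i)D_i\le(1+\delta)y_i$, which can exceed $\tau$ only for a contender. Hence \eqref{eq:threat}, applied with the constant $r_0\delta$, gives
\begin{equation}\label{eq:contenders}
r_0\delta\,\Sp\le\E N .
\end{equation}

Let $\Phi(\G)$ be the sum of the $k$ largest numbers $\log y_i$, so that $|\Phi|\le k\log n$. Let $X$ be the number of shortcuts. For a pair $f\notin\mathcal H$ we have $\E\Phi(\G\cup\{f\})=\frac n\lambda\E[\Phi;f\in\G]$. Summing over $f$ gives the covariance form of the Margulis--Russo formula. With the Cauchy--Schwarz inequality and $\operatorname{Var}X\le\lambda n$, we get
\begin{equation}\label{eq:russo}
\E\sum_{f\notin\mathcal H}\big(\Phi(\G\cup\{f\})-\Phi(\G)\big)=\frac n\lambda\operatorname{Cov}(\Phi,X)\le Ckn^{3/2}\log n .
\end{equation}

Let $I$ be a set of $k$ agents with the largest values in $\G$. If both endpoints of $f$ are at distance more than $R$ from an agent, adding $f$ changes neither her view nor her investment, and it does not decrease her value. So a term in \eqref{eq:russo} can be negative only if $f$ has an endpoint within distance $R$ of $I$. In a good network there are at most $kbn$ such pairs. Every term is at least $-2k\log n$. By Step~1, the expected total size of the negative terms is therefore at most $2k(kbn+n)\log n\le kn^{3/2}$. Consequently,
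\begin{equation}\label{eq:positive}
\E\sum_{f\notin\mathcal H}\big(\Phi(\G\cup\{f\})-\Phi(\G)\big)^+\le Cb^2n^{3/2}\log n .
\end{equation}

\paragraph{Step 3: many contenders give many positive terms.}
Fix a good network and the variables $(U_i)$. Choose greedily a set $J$ of contenders at distance more than $2R+4$ from each other and from $I$, with $m=|J|\ge N/b-k$. Since $\G$ is connected and $b<n$, each $i\in J$ has a geodesic $\Gamma_i$ to a vertex $u_i$ at distance $R+1$. Let $O_i$ be the event that the links of $\Gamma_i$ are open and all other links that touch $\Gamma_i$ are closed. Given $\G$, these events are independent, and $\PP_\G(O_i)\ge1/b$.

For distinct $i,j\in J$, say that $i$ \emph{blocks} $j$ if $\E_\G[\,|\Cl(j)|\mid O_i]<D_j/4$. We claim that each $j$ is blocked by fewer than $16b\log n$ agents. Suppose otherwise, and let $Y$ be the number of blocking agents $i$ for which $O_i$ occurs. Its mean $\mu$ is at least $16\log n$. By Chernoff's bound, $\PP_\G(Y<\mu/2)\le e^{-\mu/8}\le n^{-2}$. Hence
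\[
\E_\G[\,|\Cl(j)|\,Y]\ge\frac\mu2\Big(D_j-\frac1n\Big)\ge\frac{\mu D_j}4 .
\]
By the definition of blocking, the left-hand side is smaller than $\mu D_j/4$, a contradiction.

Consider the ordered pairs $(i,j)$ of distinct members of $J$ such that $D_j\ge D_i$ and $i$ does not block $j$. Their number is at least
\[
\binom m2-16mb\log n\ge\frac{m^2}4-Cb^2\log^2n .
\]
For such a pair, let $f=\{u_i,j\}$. This is not a link of $\G$, and different pairs give different $f$. If $O_i$ occurs and the new link $f$ is open, the cluster of $i$ gains the whole cluster of $j$. So adding $f$ raises $D_i$ by at least
\[
p\,\E_\G[\,|\Cl(j)|;\ O_i]\ge\frac{p}{4b}D_j\ge\frac p{4b}D_i .
\]
Both endpoints of $f$ are at distance more than $R$ from $i$ and from $I$, so these agents keep their investments. The new value of $i$ is thus at least $(1+\frac p{4b})(1-\delta)\tau$, where $\tau$ refers to $\G$. By \eqref{eq:attack}, the smallest value in $I$ was at most $\tau+\omega/k\le(1+\delta)\tau$. Replacing the corresponding member of $I$ by $i$ shows that
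\[
\Phi(\G\cup\{f\})-\Phi(\G)\ge\log\frac{(1+\frac p{4b})(1-\delta)}{1+\delta}\ge\frac p{8b}.
\]

\paragraph{Step 4: conclusion.}
Set $m=0$ when $\G$ is not good. Step~3 and \eqref{eq:positive} give $\E m^2\le Cb^3n^{3/2}\log n$. We have $N\le b(m+k)$ on good networks, and $N\le n$ always. Hence
\[
\E N\le b\big(\sqrt{\E m^2}+k\big)+1\le b^3n^{3/4}.
\]
By \eqref{eq:contenders}, $\Sp\le b^5n^{3/4}/r_0\le n^{3/4+\varepsilon}$. All the estimates hold for $n\ge n_0$, where $n_0$ does not depend on $\mathcal H$, on $R$ or on the equilibrium. \qed

\end{document}
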